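# Change of base point in tangent space-based low-rank approximation of manifold-valued data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangent space-based schemes approximate manifold-valued data by truncating the singular value decomposition of their logarithms at a base point. In constant curvature, moving that point changes the rank by at most one. For other symmetric Riemannian manifolds, including the positive definite matrices, it does not seem to have been asked whether low rank survives such a move.

We answer this question for non-positive curvature. First, we show that data of rank $r$ at one point are approximated to relative accuracy $\varepsilon$, at any point within distance $\delta\le1$, with rank
$$O\big(r\min\{r\lambda^2,\ \rho\lambda,\ \rho^2\}\big),\qquad \lambda=\max\{1,\delta^2/\varepsilon^2\}.$$
Here $\rho$ is the largest dimension of a flat and the curvature is normalized to be at least $-1$. The constant does not depend on the manifold or on the number or spread of the data. Next, we show that this bound is sharp in all three regimes, for accuracies down to any fixed power of $1/r$. So a change of base point can square the numerical rank and can do no worse, although the exact rank can jump from one to nearly full. Finally, we show that no such polynomial bound holds on non-symmetric manifolds of nearly constant curvature, or for tensors of order two.

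## 1 Introduction.

A common way to compress data on a Riemannian manifold $\mathcal M$ is to choose a point $p$, apply $\log_p$, and run a linear method in the tangent space. Diepeveen, Chew and Needell [5] developed this approach for manifold-valued tensors on symmetric Riemannian manifolds. They defined the rank of a tensor *at a point*, and showed how to correct a low-rank approximation for curvature once the point is fixed. For a tensor $\mathcal T=(x_1,\dots,x_N)\in\mathcal M^N$ of order one, their rank is
$$\operatorname{rank}_p\mathcal T=\dim\operatorname{span}\{\log_px_1,\dots,\log_px_N\}.$$

In one of their experiments, data near a great circle look one-dimensional from a point of the circle and two-dimensional from a pole. In constant curvature nothing worse can happen. Data of rank $r$ at $p$ lie, together with any other point $q$, in a totally geodesic submanifold of dimension at most $r+1$. General symmetric spaces have too few totally geodesic submanifolds for this argument. We therefore ask:

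> *If $\mathcal T$ is close to rank $r$ at $p$, what rank is needed to approximate it at $q$?*

The answer tells us to what extent low rank is a property of the data alone. It also tells us how much can be lost by linearizing at the barycentre when the data follow a low-rank model at another point.

### 1.1 Related work.

**The choice of base point.** Principal geodesic analysis [6] linearizes at the barycentre. Huckemann and Ziezold [10] showed that best-fitting geodesics need not pass through it, and Jaquier, Rozo and Asfour [11] discuss the distortions caused by working in a single tangent space. The error analysis of [5], its use for nonnegative factorization [3], and comparison estimates such as those in [15] relate tangent space errors to errors on the manifold at one fixed base point. They do not compare singular values at two points.

**Moving the base point.** Statistical analyses compare the logarithms at an empirical mean with those at the population mean. See Lin and Yao [12], and the dimension-free rates of Huang, Chen and Chen [9]. Such perturbation estimates become small as $d(p,q)\to0$, but they do not improve when more singular values are kept. One can also expand $\log_q\circ\exp_p$ in a Taylor series, as in Pennec's neighbouring logarithm [14]. The quadratic curvature term there suggests that about $r^2$ new directions may appear. However, truncation at degree $j$ costs up to $\binom{r+j}{j}$ directions, so the exponent of $r$ grows with the accuracy, and the data must be concentrated. We know of no earlier bound that is uniform in the dimension and has a fixed power of $r$ at every accuracy.

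**Tools.** We use the Daleckii–Krein formula [1] and the Hilbert–Schmidt estimate for divided differences from the theory of double operator integrals [2]. Hirai, Nieuwboer and Walter [8] also pass to matrices to bound derivatives of the squared distance on symmetric spaces. The subspace in Lemma 3.4 is a mode subspace of a higher-order SVD [4].

### 1.2 Specific contributions.

**Transfer of low rank between base points.** Theorem 3.6 bounds the approximation error at $q$ by the error at $p$ and a remainder that decays with the rank. It holds on every simply connected symmetric space of non-positive curvature. For positive definite matrices the constants are explicit. The approximating subspace at $q$ is built only from the subspace at $p$ and the vector $\log_pq$.

**Sharpness.** Theorem 4.2 gives matching examples, and Corollary 4.3 determines the worst-case numerical rank up to constants. The loss also occurs when $q$ is the barycentre. The worst-case exact rank is of order $r\rho^2$ (Proposition 4.6).

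**The role of the assumptions.** On a small perturbation of hyperbolic space, the numerical rank can become exponential in $r$ (Proposition 5.1). For tensors of order two it exceeds any fixed power of $r$ at a suitable accuracy, already on the hyperbolic plane (Proposition 5.2).

### 1.3 Outline.

Section 2 fixes notation. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 treats non-symmetric manifolds and tensors of order two. Section 6 collects the conclusions and the remaining questions.

## 2 Notation.

### 2.1 Symmetric Riemannian manifolds.

We refer to [7] for background. To keep two notions of rank apart, we call the largest dimension of a flat in $\mathcal M$ its *flat rank*. Let $\mathfrak S_\rho$ be the class of simply connected symmetric Riemannian manifolds with sectional curvature in $[-1,0]$ and flat rank at most $\rho$. The lower curvature bound only fixes a scale.

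Hyperbolic spaces $\mathbb H^n$ belong to $\mathfrak S_1$. The space $\mathcal P(n)$ of positive definite matrices, with metric $(U,V)_Z=\operatorname{tr}(Z^{-1}UZ^{-1}V)$, belongs to $\mathfrak S_n$. The exponentials of the matrices
$$\begin{pmatrix}0&Z^\top\\ Z&0\end{pmatrix},\qquad Z\in\mathbb R^{n_2\times n_1},$$
form a totally geodesic submanifold $\mathcal G(n_1,n_2)\subset\mathcal P(n_1+n_2)$. This is the non-compact Grassmannian, and its flat rank is $\min\{n_1,n_2\}$.

### 2.2 Rank and approximation error.

For $\mathcal T=(x_1,\dots,x_N)\in\mathcal M^N$, the best tangent space error of rank $k$ at $p$ is
$$E_k(p):=\min_{\dim W\le k}\Big(\sum_{i=1}^N\operatorname{dist}(\log_px_i,W)^2\Big)^{1/2},$$
where $W$ runs over linear subspaces of $T_p\mathcal M$. It is attained by the truncated tangent space SVD of [5]. Applying an orthogonal projection to all the logarithms cannot increase this quantity. For $N$ orthogonal vectors of length $s$ and an integer $k\le N$, it equals $s\sqrt{N-k}$.

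We write $d(p,\mathcal T):=E_0(p)$. Given two base points, we put
$$\delta:=d(p,q),\qquad D:=d(p,\mathcal T)+\sqrt N\,\delta .$$
By the triangle inequality, $D$ lies between $\max\{d(p,\mathcal T),d(q,\mathcal T)\}$ and three times that number. Relative errors are measured against $D$. Finally, for integers $r,\rho\ge1$ and real $\lambda\ge1$, let
$$K(r,\rho,\lambda):=r\min\{r\lambda^2,\ \rho\lambda,\ \rho^2\}.$$

## 3 Transfer of low rank between base points.

In Section 3.1 we reduce to matrices without losing a dimension-dependent factor. In Section 3.2 we derive a differential equation for the logarithms as the base point moves. In Section 3.3 we show that an $r$-dimensional space of matrices is nearly supported, in operator norm, on $O(r)$ coordinates. The differential equation then confines the nonlinear part of the change of base point, up to a small error in the Riemannian norm, to the $O(r^2)$ entries on those coordinates.

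### 3.1 Reduction to matrices.

**Definition 3.1 (matrix model).** Let $\mathcal A$ be the algebra of real block diagonal matrices $G=(G_j)_j$ with given block sizes $n_j$, and let
$$\|G\|^2:=\sum_j\omega_j\|G_j\|_F^2,\qquad \omega_j\ge1 .$$
Let $\mathfrak p\subset\mathcal A$ be a space of symmetric matrices with $[[\mathfrak p,\mathfrak p],\mathfrak p]\subset\mathfrak p$. Equip $\prod_j\mathcal P(n_j)$ with the product metric with weights $\omega_j$. Its totally geodesic submanifold $\exp\mathfrak p$ is called a *matrix model*.

The norm is invariant under transposition and satisfies
$$\|G\|_{\rm op}\le\|G\|_F\le\|G\|,\qquad \|GG'\|\le\|G\|_{\rm op}\|G'\|. \tag{1}$$

**Lemma 3.2 (uniform matrix models).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\mathcal M\in\mathfrak S_\rho$ and $p\in\mathcal M$, and divide the metric tensor by $c_0$.*

*Then, $\mathcal M$ is isometric to a matrix model, with $p$ corresponding to $I$. Furthermore, there is an orthogonal projection $\Pi\in\mathcal A$ with*
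$$\operatorname{rank}\Pi\le C_0\rho,\qquad (I-\Pi)G(I-\Pi)=0\quad\text{for all }G\in\mathfrak p. \tag{2}$$

*Proof.* The manifold is a product of lines and irreducible spaces of non-compact type, and flat ranks add. So it suffices to treat one factor. For a line, take a $1\times1$ block and $\Pi=1$.

By Cartan's classification [7, Ch. X], the Lie algebra of an irreducible factor is one of finitely many exceptional algebras or belongs to one of the series
$$\mathfrak{sl}(n,\mathbb R),\ \mathfrak{sl}(n,\mathbb C),\ \mathfrak{su}^*(2n),\ \mathfrak{sp}(n,\mathbb R),\ \mathfrak{sp}(n,\mathbb C),\ \mathfrak{so}(n,\mathbb C),\ \mathfrak{so}^*(2n),$$
$$\mathfrak{so}(n_1,n_2),\ \mathfrak{su}(n_1,n_2),\ \mathfrak{sp}(n_1,n_2).$$
For the series, use the defining representation written over $\mathbb R$. For the exceptional algebras, use the adjoint representation. In a suitable basis, the Cartan decomposition $\mathfrak k\oplus\mathfrak p$ is the decomposition into skew-symmetric and symmetric parts. By irreducibility, the factor is $\exp\mathfrak p$ with some multiple $\omega'$ of the trace metric.

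Each member of a series contains the smallest non-flat member of that series on a subset of the coordinates, totally geodesically and with the same trace metric. There are finitely many series and exceptional algebras. Hence there is an absolute $c_0>0$ such that each $\exp\mathfrak p$ has a plane of curvature at most $-c_0$ in the trace metric. The curvature bound on $\mathcal M$ gives $c_0/\omega'\le1$, so the rescaled weight $\omega=\omega'/c_0$ is at least one.

In the last three series, $\mathfrak p$ consists of block off-diagonal matrices. Let $\Pi$ project onto the smaller block, whose real dimension is at most four times the flat rank. In all other cases the matrix size is at most an absolute multiple of the flat rank, and we take $\Pi=I$. ∎

### 3.2 The change of base point as a flow.

In a matrix model, let $p=I$ and $q=e^H$, so that $\|H\|=\delta$. The map $Z\mapsto e^{-H/2}Ze^{-H/2}$ is a product of two geodesic reflections at points of $\exp\mathfrak p$. It is therefore an isometry of the model, and it sends $q$ to $I$. Up to a linear isometry $T_q\mathcal M\to\mathfrak p$ that does not depend on $X$, the vector $\log_qe^X$ is
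$$\Phi_H(X):=\log\big(e^{-H/2}e^Xe^{-H/2}\big)\in\mathfrak p .$$

Define
$$f(x):=\frac x2\coth\frac x2,\qquad \psi:=f-1 .$$
The function $\psi$ is even, vanishes at zero and is $\frac12$-Lipschitz. Indeed, for $u>0$ we have $(u\coth u)'=(\sinh u\cosh u-u)/\sinh^2u$. This lies in $[0,1]$ because $\sinh u\cosh u-\sinh^2u=(1-e^{-2u})/2\le u$.

If $Y$ is symmetric with eigenvalues $y_i$, then $f(\operatorname{ad}Y)$ multiplies the $(i,j)$ entry of a matrix, written in an eigenbasis of $Y$, by $f(y_i-y_j)$. Eigenbases are always chosen block by block.

**Lemma 3.3 (flow of the logarithm).** *Let $X,H\in\mathfrak p$ and $Y_t:=\Phi_{tH}(X)$. Then,*
$$\dot Y_t=-f(\operatorname{ad}Y_t)H=-H-\psi(\operatorname{ad}Y_t)H. \tag{3}$$
*Furthermore, for every symmetric $Y\in\mathcal A$ and every $Q\in\mathcal A$,*
$$\big\|Q\,[\psi(\operatorname{ad}Y)H]\big\|\le\tfrac12\|QY\|_{\rm op}\|H\|+\tfrac12\|QH\|_{\rm op}\|Y\|. \tag{4}$$

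*Proof.* We have $\frac{d}{dt}e^{Y_t}=-\frac12(He^{Y_t}+e^{Y_t}H)$. In an eigenbasis of $Y_t$, the Daleckii–Krein formula turns this into
$$\frac{e^{y_i}-e^{y_j}}{y_i-y_j}(\dot Y_t)_{ij}=-\frac{e^{y_i}+e^{y_j}}2H_{ij},$$
where the first quotient is read as $e^{y_i}$ if $y_i=y_j$. This is (3).

For (4), define $Z\in\mathcal A$ in an eigenbasis of $Y$ by
$$Z_{ij}:=\frac{\psi(y_i-y_j)-\psi(-y_j)}{y_i}H_{ij},$$
with $Z_{ij}:=0$ if $y_i=0$. Since $\psi$ is even,
$$\psi(\operatorname{ad}Y)H=YZ+H\psi(Y).$$
The Lipschitz bound gives $\|Z\|\le\frac12\|H\|$ and $\|\psi(Y)\|\le\frac12\|Y\|$. Multiply by $Q$ on the left and use (1). ∎

### 3.3 The approximating subspace.

**Lemma 3.4 (common support).** *Let $G_1,\dots,G_s$ be an orthonormal basis of a subspace $V'\subset\mathfrak p$, and let $\eta>0$. Furthermore, let $P\in\mathcal A$ be the spectral projection of $S:=\sum_lG_l^2$ for the eigenvalues larger than $\eta^2$, and put $Q:=I-P$ and $m:=\operatorname{rank}P$.*

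*Then, $m\le s/\eta^2$, $\dim(P\mathfrak pP)\le m(m+1)/2$, and*
$$\|QG\|_{\rm op}\le\eta\|G\|\qquad\text{for all }G\in V'. \tag{5}$$
*If $\Pi$ satisfies (2), then also $m\le2s\operatorname{rank}\Pi$ and $\dim(P\mathfrak pP)\le m\operatorname{rank}\Pi$.*

*Proof.* By (1) we have $\operatorname{tr}S\le s$, which gives $m\le s/\eta^2$. The elements of $P\mathfrak pP$ are symmetric matrices on the range of $P$, which gives the first dimension bound. For $G\in V'$ and any vector $z$, the Cauchy–Schwarz inequality gives
$$|Gz|^2\le\|G\|^2\sum_l|G_lz|^2=\|G\|^2\,z^\top Sz .$$
Hence $\|GQ\|_{\rm op}\le\eta\|G\|$, and transposing gives (5).

Under (2), each $G\in\mathfrak p$ can be written as $G=\Pi G'+(\Pi G')^\top$ with $G':=G-\frac12G\Pi$. So $G$ has matrix rank at most $2\operatorname{rank}\Pi$, and $m\le\operatorname{rank}S\le2s\operatorname{rank}\Pi$. Moreover, $PGP$ is a linear function of $\Pi G'P$, which lies in a space of dimension at most $m\operatorname{rank}\Pi$. ∎

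The next estimate holds for every point of the manifold, with one subspace for all of them.

**Proposition 3.5 (pointwise transfer).** *Let $V\subset\mathfrak p$ be a subspace, let $H\in\mathfrak p$ have norm $\delta$, and let $\eta>0$. Furthermore, let $P$ be the projection of Lemma 3.4 for $V':=V+\mathbb RH$, and put*
$$W:=V+\mathbb RH+P\mathfrak pP .$$

*Then, every $X\in\mathfrak p$ satisfies*
$$\operatorname{dist}(\Phi_H(X),W)\le e^\delta\operatorname{dist}(X,V)+\sqrt2\,\eta\,(e^\delta-1)(\|X\|+\delta). \tag{6}$$

*Proof.* Let $\hat X$ be the orthogonal projection of $X$ onto $V$. Put $\epsilon:=\|X-\hat X\|$ and $\ell:=\|X\|+\delta$. For $t\in[0,1]$, define $U_t\in\mathfrak p$ by
$$Y_t:=\Phi_{tH}(X)=(\hat X-tH)+(X-\hat X)+U_t, \tag{7}$$
and let $u(t):=\|QU_t\|$. By (3), $U_0=0$ and $\dot U_t=-\psi(\operatorname{ad}Y_t)H$.

We bound the quantities on the right of (4). The triangle inequality on the manifold gives $\|Y_t\|=d(e^{tH},e^X)\le\ell$. By (5), $\|QH\|_{\rm op}\le\eta\delta$. Applying (5) to the first term of (7) and (1) to the other two gives
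$$\|QY_t\|_{\rm op}\le\eta\ell+\epsilon+u(t).$$
Hence
$$u(t)\le\frac\delta2\int_0^t\big(u(s)+\epsilon+2\eta\ell\big)\,ds .$$
Grönwall's inequality yields
$$u(1)\le(e^{\delta/2}-1)(\epsilon+2\eta\ell)\le\tfrac12(e^\delta-1)(\epsilon+2\eta\ell).$$

Since $U_1$ is symmetric,
$$\|U_1-PU_1P\|^2=\|QU_1\|^2+\|PU_1Q\|^2\le2u(1)^2 .$$
The matrix $\hat X-H+PU_1P$ belongs to $W$. By (7), its distance to $Y_1$ is at most $\epsilon+\sqrt2\,u(1)$, and (6) follows. ∎

We can now prove the main upper bound.

**Theorem 3.6 (transfer of low rank).** *There is an absolute constant $C$ with the following property. Let $\mathcal M\in\mathfrak S_\rho$, $\mathcal T\in\mathcal M^N$ and $p,q\in\mathcal M$. Furthermore, let $r\ge1$ and $\lambda\ge1$.*

*Then, for every $k\ge C\,K(r,\rho,\lambda)$,*
$$E_k(q)\le e^{C\delta}E_r(p)+\frac{e^{C\delta}-1}{\sqrt\lambda}\,D. \tag{8}$$
*On $\mathcal P(n)$, for every $n$ and every $k\ge3(r+1)^2\lambda^2$,*
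$$E_k(q)\le e^{\delta}E_r(p)+\frac{e^{\delta}-1}{\sqrt\lambda}\,D. \tag{9}$$

*Proof.* First consider a matrix model with $p=I$. Let $V$ attain $E_r(p)$, and apply Proposition 3.5 with $\eta^2=1/(2\lambda)$. Replace $W$ by its orthogonal projection onto $\mathfrak p$. This increases neither its dimension nor its distance from any point of $\mathfrak p$. Taking the $\ell^2$ norm of (6) over the data gives the inequality in (9) for all $k\ge\dim W$.

It remains to count dimensions. Put $x:=(r+1)\lambda\ge2$. Lemma 3.4 gives $m\le2x$, so
$$\dim W\le x+x(2x+1)\le3x^2 .$$
Since $\mathcal P(n)$ is homogeneous and is itself a matrix model, this proves (9).

For general $\mathcal M$, use Lemma 3.2. The rescaling multiplies all lengths by $c_0^{-1/2}$, so its only effect on (9) is to replace $e^\delta$ by $e^{\delta/\sqrt{c_0}}$. The last part of Lemma 3.4 gives
$$\dim W\le r+1+2(r+1)\,C_0\rho\,\min\{\lambda,C_0\rho\}.$$
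Together with $\dim W\le3x^2$, this shows that $\dim W\le C\,K(r,\rho,\lambda)$. ∎

**Remark 3.7 (other error measures).** The curvature corrected error and the global error of [5] are both comparable to the tangent space error. Suppose that all data lie within distance $R$ of the base point. Then the square root of the optimal rank-$k$ value of either error lies between $E_k$ and $\frac{\sinh R}{R}E_k$. For the curvature corrected error, this holds because its weights $\beta(\kappa)$ lie in $[1,\frac{\sinh R}R]$. For the global error, it follows from Rauch's comparison theorem, since the truncated SVD stays in the ball of radius $R$. So Theorem 3.6 carries over with the factor $\sinh R/R$ for $R=\max_id(q,x_i)$, and the lower bounds in Section 4 carry over unchanged.

## 4 Sharpness.

We want data that depend linearly on several parameters, while their logarithms at $q$ contain the tensor product of those parameters. We place the parameters on the edges of a path. The data use every edge but one, and moving the base point supplies the missing edge. Section 4.1 treats the scalar version of this construction and Section 4.2 lifts it to block matrices. Section 4.3 treats the exact rank.

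### 4.1 A path with a missing edge.

We use that all even Taylor coefficients of $f(x)=\sum_jf_jx^j$ are nonzero. They are the Bernoulli numbers of even index divided by factorials.

**Lemma 4.1 (corner entry).** *Let $L\ge3$ be odd and consider the path with vertices $0,\dots,L$. Let $B$ be the adjacency matrix of the edge $\{1,2\}$, and let $A$ be that of all the other edges.*

*Then, there are $t\in(0,1]$ and $h_0,c_1>0$, depending only on $L$, such that the entry $y(h):=\Phi_{hB}(tA)_{L,0}$ satisfies $|y(h)|\ge c_1h$ for $0\le h\le h_0$.*

*Proof.* We have $y(0)=tA_{L,0}=0$, and (3) gives $y'(0)=-(f(t\operatorname{ad}A)B)_{L,0}$. Expand
$$(\operatorname{ad}A)^jB=\sum_{i=0}^j(-1)^i\binom ji A^{j-i}BA^i .$$
A walk from $0$ to $L$ needs at least $L$ steps, so the $(L,0)$ entry vanishes for $j<L-1$. For $j=L-1$ only the monotone walk contributes. It crosses $\{1,2\}$ at its second step, so only $i=1$ contributes and the entry is $-(L-1)$. Thus
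$$y'(0)=(L-1)f_{L-1}t^{L-1}+O(t^{L+1}).$$
As $L-1$ is even, this is nonzero for small $t>0$. Fix such a $t$, and choose $h_0$ and $c_1$ accordingly. ∎

### 4.2 The worst-case numerical rank.

**Theorem 4.2 (matching examples).** *For every integer $a\ge1$ there is $c=c(a)\in(0,1]$ with the following property. Let $r,\rho\ge1$, $1\le\lambda\le r^a$ and $0<\delta\le1$.*

*Then, there are $\mathcal M\in\mathfrak S_\rho$, points $p,q$ at distance $\delta$, and a tensor $\mathcal T\in\mathcal M^N$ with $\operatorname{rank}_p\mathcal T\le r$, such that*
$$E_k(q)\ge\frac{c\,\delta}{\sqrt\lambda}\,D\qquad\text{for all }k\le c\,K(r,\rho,\lambda). \tag{10}$$

*Proof.* Put $L:=4a+3$, and take $A,B,t,h_0,c_1$ from Lemma 4.1. Let $J_0$ be a power of $2^{4a}$ with $(2J_0)^{-1/2}\le h_0$. Choose $r_0\ge3$ such that $4aJ_0^{1/(2a)}\sqrt r\le r/3$ for all $r\ge r_0$. These numbers depend only on $a$.

[Small parameters] Suppose that $r<r_0$ or $\rho<2LJ_0$. Then $K(r,\rho,\lambda)/r$ is bounded in terms of $a$, so it suffices to treat $k\le r/2$.

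In $\mathbb H^{r+1}$, choose an orthonormal basis $\mathbf e_0,\dots,\mathbf e_r$ at $p$. Put $q:=\exp_p(\delta\mathbf e_0)$ and $x_i:=\exp_p\mathbf e_i$ for $1\le i\le r$. Transport the basis to $q$. By the hyperbolic law of sines, the part of $\log_qx_i$ orthogonal to $\mathbf e_0$ is
$$\frac{\ell\sinh1}{\sinh\ell}\,\mathbf e_i,\qquad \ell:=d(q,x_i). \tag{11}$$
Since $\ell\le2$, the coefficient exceeds $\frac12$. So $E_k(q)\ge\frac12\sqrt{r-k}$, while $D\le2\sqrt r$. This gives (10).

[Choice of sizes] Now let $r\ge r_0$ and $\rho\ge2LJ_0$. Let $J$ be the largest power of $2^{4a}$ that does not exceed $\min\{J_0\lambda,\rho/(2L)\}$. Then $J\ge J_0$, and $J=b^{4a}$ for a power of two $b$. Put
$$s_2:=\lfloor r/3\rfloor,\qquad s_1:=\min\{s_2,\lfloor\rho/(2J)\rfloor\}.$$
From $J\le J_0r^a$ and the choice of $r_0$, we get $4ab^2\le r/3$.

The space $\mathbb R^{b\times b}$ has an orthogonal basis $\mathcal O$ consisting of orthogonal matrices. For instance, take all Kronecker products of $\log_2b$ factors from
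$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

[The data] Let $F:=(\mathbb R^b)^{\otimes4a}$, which has dimension $J$. We work with block matrices on $F_0\oplus\dots\oplus F_L$, where
$$F_0:=F\otimes\mathbb R^{s_1},\qquad F_1=\dots=F_{L-1}:=F,\qquad F_L:=F\otimes\mathbb R^{s_2}.$$
The data are indexed by tuples $\zeta=(v,O_1,\dots,O_{4a},w)$. Here $v\in\mathbb R^{s_1}$ and $w\in\mathbb R^{s_2}$ are standard basis vectors, and $O_j\in\mathcal O$. There are $N=s_1s_2J^2$ tuples.

Let $\hat O_j$ act as $O_j$ on the $j$th factor of $F$, and put $O:=O_1\otimes\dots\otimes O_{4a}$. Define isometric embeddings $\iota_i:F\to F_i$ by
$$\iota_0:=I\otimes v,\qquad \iota_1=\iota_2:=I,\qquad \iota_{2+j}:=\hat O_j\cdots\hat O_1\quad(1\le j\le4a),\qquad \iota_L:=(I\otimes w)O .$$
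For $G\in\mathbb R^{(L+1)\times(L+1)}$, let $\theta_\zeta(G)$ be the block matrix with blocks $G_{ij}\iota_i\iota_j^\top$. In an orthonormal basis that depends only on $\zeta$, it equals $(G\otimes I_F)\oplus0$. Therefore
$$\|\theta_\zeta(G)\|_F=\sqrt J\,\|G\|_F,\qquad \Phi_{\theta_\zeta(hB)}\big(\theta_\zeta(tA)\big)=\theta_\zeta\big(\Phi_{hB}(tA)\big). \tag{12}$$

Put $h:=\delta/\sqrt{2J}\le h_0$, $H:=\theta_\zeta(hB)$ and $X_\zeta:=\theta_\zeta(tA)$. Since $\iota_1=\iota_2=I$, the matrix $H$ does not depend on $\zeta$, and its norm is $\delta$. Take $p:=I$, $q:=e^H$ and $\mathcal T:=(e^{X_\zeta})_\zeta$.

The matrices $H$ and $X_\zeta$ only connect even vertices to odd ones. So all these points lie in a non-compact Grassmannian $\mathcal M$. Its flat rank is at most the total dimension at the even vertices, which is at most $J(s_1+L)\le\rho$.

[The rank at $p$] The nonzero blocks of $X_\zeta/t$ are $I\otimes v$, $\hat O_1,\dots,\hat O_{4a}$, $I\otimes w$ and their transposes. Hence $X_\zeta$ is a linear function of $\zeta$, and
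$$\operatorname{rank}_p\mathcal T\le s_1+4ab^2+s_2\le r .$$

[The error at $q$] By (12), the $(L,0)$ block of $\Phi_H(X_\zeta)$ is
$$y(h)\,O_1\otimes\dots\otimes O_{4a}\otimes wv^\top .$$
These $N$ matrices are mutually orthogonal, and each has norm $|y(h)|\sqrt J$. For $k\le N/2$ it follows that $E_k(q)\ge c_1h\sqrt{JN/2}$. On the other hand, $\|X_\zeta\|_F\le\sqrt{2LJ}$, so $D\le2\sqrt{2LJN}$. Using $J\le J_0\lambda$, we obtain
$$\frac{E_k(q)}D\ge\frac{c_1h}{4\sqrt L}\ge\frac{c_1}{4\sqrt{2LJ_0}}\,\frac\delta{\sqrt\lambda}\qquad\text{for }k\le N/2 .$$

Finally, $s_2\ge r/6$ and $s_1\ge\frac16\min\{r,\rho/J\}$. Also, $J\ge c_2\min\{\lambda,\rho\}$ with $c_2:=2^{-4a}/(2L)$. Thus
$$N\ge\frac r{36}\min\{rJ^2,\rho J\}\ge\frac{c_2^2}{36}\,K(r,\rho,\lambda),$$
which proves (10). ∎

The two theorems together answer the question of the introduction.

**Corollary 4.3 (worst-case numerical rank).** *Let $k^*(r,\rho,\delta,\varepsilon)$ be the least $k$ such that $E_k(q)\le\varepsilon D$ whenever $\mathcal M\in\mathfrak S_\rho$, $d(p,q)=\delta$ and $\operatorname{rank}_p\mathcal T\le r$. For every integer $a\ge1$ there is $c'>0$ such that, for $0<\delta\le1$ and $r^{-a}\le\varepsilon/\delta\le c'$,*
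$$k^*(r,\rho,\delta,\varepsilon)\asymp\min\Big\{\frac{r^2\delta^4}{\varepsilon^4},\ \frac{r\rho\,\delta^2}{\varepsilon^2},\ r\rho^2\Big\}.$$
*The implied constants depend only on $a$.*

*Proof.* Multiplying $\lambda$ by $s\ge1$ multiplies $K$ by a factor between $1$ and $s^2$. For the upper bound, apply (8) with $\lambda=(e^C\delta/\varepsilon)^2$, using $e^{C\delta}-1\le e^C\delta$. For the lower bound, let $c=c(2a)$ and $c'=c/2$. Apply (10) with $\lambda=(c'\delta/\varepsilon)^2\in[1,r^{2a}]$, which gives $E_k(q)\ge2\varepsilon D$. ∎

The Grassmannians in the proof are totally geodesic in $\mathcal P(n)$. So the rate $r^2\delta^4/\varepsilon^4$ is also sharp for positive definite matrices of unrestricted size.

**Remark 4.4 (the barycentre).** The same loss occurs when $q$ is the barycentre. Append to the example $N$ copies of the point $\exp_q(-\frac1N\sum_i\log_qx_i)$. The logarithms at $q$ now sum to zero, so $q$ is the barycentre. The rank at $p$ grows by at most one, $D$ grows by a factor of at most four, and $E_k(q)$ does not decrease.

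**Remark 4.5 (distant base points).** The factor in front of $E_r(p)$ in (8) must grow exponentially with $\delta$. Take the hyperbolic example above with $N$ points and arbitrary $\delta$, and exchange the roles of $p$ and $q$. Then $E_k(q)=\sqrt{N-k}$, while (11) gives $E_1(p)\le\sqrt N\,\delta\sinh1/\sinh\delta$. Since $\rho=1$, we may let $\lambda\to\infty$ in (8) with $k$ fixed, and then let $N\to\infty$.

### 4.3 The worst-case exact rank.

**Proposition 4.6 (exact rank).** *If $\mathcal M\in\mathfrak S_\rho$ and $\operatorname{rank}_p\mathcal T\le r$, then $\operatorname{rank}_q\mathcal T\le\lceil Cr\rho^2\rceil$ for every $q$. Conversely, the following occur for points $q$ arbitrarily close to $p$.*

1. *On $\mathcal G(\rho,r\rho)$, a tensor of rank at most $r$ at $p$ has rank at least $r\rho(\rho-1)$ at $q$.*
2. *On $\mathcal P(n)$, a tensor of rank one at $p$ has rank at least $n(n-1)/2$ at $q$.*

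*Proof.* The upper bound follows from (8) by letting $\lambda\to\infty$.

For the examples, fix $X_1,\dots,X_r,H\in\mathfrak p$ and let $V:=\operatorname{span}\{X_l\}$. For $\gamma\ge0$, let $H_{l,\gamma}$ be the component of $H$ in the $\gamma^2$-eigenspace of $(\operatorname{ad}X_l)^2$. By (3), in the quotient $\mathfrak p/V$,
$$\lim_{h\to0}h^{-1}\Phi_{hH}(tX_l)=-\sum_\gamma f(t\gamma)H_{l,\gamma}.$$
The functions $t\mapsto f(t\gamma)$ for distinct $\gamma\ge0$ are linearly independent, because their even Taylor coefficients form a Vandermonde matrix up to nonzero factors. So finitely many pairs $(t,l)$ give limits that span the images of all the $H_{l,\gamma}$ in $\mathfrak p/V$. Take the corresponding points $e^{tX_l}$ as data. By lower semicontinuity of rank, their rank at $q=e^{hH}$ is at least the dimension of this span for all small $h>0$.

Let $\Lambda$ be diagonal with entries $\xi_i=4^i$. The numbers $\xi_i$ and $\xi_j\pm\xi_i$ for $i<j$ are all distinct.

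For (1), identify $\mathfrak p$ with $r$-tuples of $\rho\times\rho$ matrices. Let $X_l$ have $\Lambda$ in position $l$ and zero elsewhere. Let $H$ have $\sum_{i<j}\mathbf e_i\mathbf e_j^\top$ in every position. The operator $(\operatorname{ad}X_l)^2$ acts in position $l$ by
$$Z\mapsto\Lambda^2Z+Z\Lambda^2-2\Lambda Z^\top\Lambda,$$
and in the other positions by $Z\mapsto Z\Lambda^2$. Its eigenvalues $(\xi_j\mp\xi_i)^2$ for $i<j$ are therefore simple. The corresponding components of $H$ are $\frac12(\mathbf e_i\mathbf e_j^\top\pm\mathbf e_j\mathbf e_i^\top)$ in position $l$. These $r\rho(\rho-1)$ vectors are independent modulo $V$.

For (2), take $X_1=\Lambda$ and let $H$ be the all-ones matrix. Its components include $\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$ for all $i<j$. ∎

## 5 The role of the assumptions.

Theorem 3.6 concerns symmetric manifolds and tensors of order one. Section 5.1 shows that curvature bounds cannot replace symmetry, and Section 5.2 shows that the restriction on the order is necessary.

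### 5.1 Non-symmetric manifolds.

**Proposition 5.1 (exponential growth under pinched curvature).** *For every $\vartheta\in(0,1)$ there is $c>0$ with the following property. For every $r\ge2$ there are a complete simply connected manifold with sectional curvature in $[-1-\vartheta,-1+\vartheta]$, points $p,q$ at distance one, and a tensor with $\operatorname{rank}_p\mathcal T\le r$, such that*
$$E_k(q)\ge cD\qquad\text{for all }k\le\tfrac12e^{r/8}.$$

*Proof.* There are $N\ge e^{r/8}$ unit vectors $v_i\in\mathbb R^r$ with mutual distances at least one. To see this, choose normalized sign vectors greedily at Hamming distance at least $r/4$. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-r/8}$ of all sign vectors.

Start from hyperbolic space $(\mathbb H^{r+1+N},g)$, whose tangent space at $p$ we write as the orthogonal sum of $\mathbb R^r$ and orthonormal directions $\mathbf e_0,\dots,\mathbf e_N$. Put $q:=\exp_p\mathbf e_0$ and $x_i:=\exp_pv_i$. We will bend each segment $\sigma_i:=[q,x_i]$ in its own direction $\mathbf e_i$.

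[The metric] The midpoint of $\sigma_i$ is $m_i=\exp_p(\alpha(\mathbf e_0+v_i))$ for an absolute constant $\alpha>0$. The map $\log_p$ is 1-Lipschitz and sends $\sigma_j$ into the cone spanned by $\mathbf e_0$ and $v_j$. Hence $m_i$ has distance at least $\alpha/2$ from $[p,q]$, from every $[p,x_j]$, and from every $\sigma_j$ with $j\ne i$.

Let $\mathbf n_i$ be the parallel unit normal field of the plane $\exp_p\operatorname{span}\{\mathbf e_0,v_i\}$ that equals $\mathbf e_i$ at $p$. Put $s:=\alpha/10$ and $z_i:=\exp_{m_i}(\frac s2\mathbf n_i)$. Fix a smooth non-increasing function $\chi$ that is constant near zero, vanishes on $[s,\infty)$, and has $\chi'(s/2)<0$. The functions $u_i:=\chi(d(\cdot,z_i))$ have disjoint supports. Consider the complete metric
$$g_\tau:=e^{2\tau\sum_iu_i}g .$$
The functions $u_i$, their gradients, and the operator norms of their Hessians are bounded independently of the dimension. By the formula for a conformal change of metric, the sectional curvatures of $g_\tau$ are $-1+O(\tau)$, uniformly in $r$. For small $\tau$ they lie in the required interval, and geodesics between two points are then unique. The metric is unchanged near $[p,q]$ and near each $[p,x_i]$. So $\log_px_i=v_i$, $\delta=1$ and $D=2\sqrt N$ still hold.

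[The logarithms at $q$] The three-dimensional space $\exp_p\operatorname{span}\{\mathbf e_0,v_i,\mathbf e_i\}$, formed with respect to $g$, is the fixed point set of an isometry of $e^{2\tau u_i}g$. It is therefore totally geodesic for that metric. By the implicit function theorem, it contains a geodesic from $q$ to $x_i$ that depends smoothly on $\tau$. These three-dimensional configurations are congruent for all $i$ and $r$. For small $\tau$ the geodesic stays within distance $s$ of $\sigma_i$. It then avoids the other supports, so it is the $g_\tau$-geodesic.

Let $\varphi$ be the $\mathbf n_i$-component of its variation field at $\tau=0$, as a function of arc length on $\sigma_i$. Let $\ell$ be the length of $\sigma_i$. Linearizing the geodesic equation gives
$$\varphi''-\varphi=\partial_{\mathbf n_i}u_i,\qquad\varphi(0)=\varphi(\ell)=0 .$$
The right-hand side is non-negative, and it is positive at $m_i$. Hence
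$$\varphi'(0)=-\int_0^\ell\frac{\sinh(\ell-t)}{\sinh\ell}\,\partial_{\mathbf n_i}u_i(\sigma_i(t))\,dt<0 .$$
Fix a small $\tau>0$, depending only on $\vartheta$. Then $\log_qx_i$ has a component $y\neq0$ along $\mathbf n_i(q)$, with $y$ independent of $i$ and $r$. It has no component along $\mathbf n_j(q)$ for $j\ne i$. The vectors $\mathbf n_i(q)$ are orthonormal, so $E_k(q)\ge|y|\sqrt{N-k}$. ∎

### 5.2 Tensors of order two.

Following [5], a tangent tensor $\Xi\in(T_p\mathcal M)^{N\times N}$ has multi-linear rank at most $(k_1,k_2)$ if
$$\Xi_{xy}=\sum_{i\le k_1,\ j\le k_2}U^1_{xi}\,U^2_{yj}\,\mathcal R_{ij}$$
for real matrices $U^1,U^2$ and tangent vectors $\mathcal R_{ij}$. The component of $\Xi$ along a fixed unit vector is then a real matrix of rank at most $\min\{k_1,k_2\}$.

Theorem 3.6 applies to each unfolding. However, moving $p$ by $\delta$ moves the base point of the power manifold by $\sqrt N\delta$, so the resulting bound depends on the size of the tensor. No size-free bound with a fixed power of $r$ can replace it.

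**Proposition 5.2 (superpolynomial growth in order two).** *There is an absolute $c>0$ with the following property. Let $p,q\in\mathbb H^2$ have distance $\delta>0$, and let $2\le j\le r$ be even integers.*

*Then, there is $\mathcal T\in(\mathbb H^2)^{2^r\times2^r}$ of multi-linear rank $(r,r)$ at $p$ such that*
$$\|\Xi-\log_q\mathcal T\|_q\ge c\,j^{-5/4}\tanh(\delta)\,d(q,\mathcal T)$$
*for every $\Xi$ of multi-linear rank at most $(k_1,k_2)$ with $\min\{k_1,k_2\}\le\frac12\binom rj$.*

*Proof.* Let $\sigma$ be a unit speed geodesic with $\sigma(0)=p$ that is perpendicular to $[p,q]$. For $R>0$ and $x,y\in\{\pm1\}^r$, put $\mathcal T_{xy}:=\sigma(R\,x^\top y)$.

By hyperbolic trigonometry, the component of $\log_q\sigma(s)$ in the direction of $p$ is $\tanh(\delta)\,\ell\coth\ell$. Here $\ell=d(q,\sigma(s))$ differs from $|s|$ by at most $\delta$. As $R\to\infty$, the matrix of these components divided by $2^rR$ tends to $\tanh(\delta)\,G$, where
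$$G_{xy}:=2^{-r}|x^\top y| .$$
At the same time, $d(q,\mathcal T)/(2^rR)\to\sqrt r$.

The eigenvalues of $G$ are the Fourier–Walsh coefficients $\hat g(S)$ of $g(z):=|z_1+\dots+z_r|$. Since $r$ is even, the discrete derivative of $g$ in one variable is the majority function of the other $r-1$ variables. So the $\binom rj$ coefficients with $|S|=j$ are equal, and their squares sum to $\frac rj$ times the Fourier weight of majority at level $j-1$.

For odd $i\le r-1$, the weight of majority at level $i$ is at least $\frac4{\pi i2^i}\binom{i-1}{(i-1)/2}$ [13, §5.3], which is of order $i^{-3/2}$. By the Eckart–Young theorem, the squared Frobenius distance from $G$ to the matrices of rank at most $\frac12\binom rj$ is therefore at least an absolute multiple of $rj^{-5/2}$. The claim follows by taking $R$ large. ∎

## 6 Conclusions.

We asked whether low rank at one point of linearization implies low rank at another.

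**Stability.** On symmetric spaces of non-positive curvature, it does so for tensors of order one. At fixed accuracy and bounded distance between the base points, rank $r$ becomes numerical rank $O(r\min\{r,\rho\})$. This holds however large the dimension and the spread of the data are.

**Sharpness.** The full rate $r\min\{r\lambda^2,\rho\lambda,\rho^2\}$ is attained, even when the second point is the barycentre. The exact rank can grow by a factor of order $\rho^2$, so on $\mathcal P(n)$ a single geodesic can have nearly full rank from a nearby point.

**Scope.** The polynomial bound needs both the symmetry of the manifold and the restriction to order one. Our matching lower bounds cover $\delta\le1$ and ratios $\varepsilon/\delta$ down to any fixed power of $1/r$, as well as the exact rank. We have not determined the rate for smaller positive $\varepsilon$, or the best dependence of the remainder in (8) on large $\delta$. We have also not treated compact factors, where the cut locus enters.
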